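# THE PRICE OF NEGATIVE CURVATURE IN DECENTRALIZED ONLINE NON-CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether decentralized online non-convex optimization (D-ONO) needs both halves of the smoothness assumption. A single learner needs only an upper bound $L$ on the curvature of its losses. The existing decentralized analysis also uses a lower bound $-\ell$, and $\ell$ can be far larger than $L$. We determine the minimax individual local regret, up to universal constants, for every $\ell\in[L,\infty]$. Consider $n$ agents on a vertex-transitive network of diameter $D$, with horizon $T$, noise level $\sigma$ and variation budget $V$, and put $S=\sigma\sqrt{LVT/n}$. In high dimension, and below the trivial linear bound, the regret has order
$$DLV+S\cdot\min\big\{\sqrt D,\ 1+(D\ell V/S)^{1/3}\big\}.$$
Negative curvature therefore costs nothing when noise, drift or latency is absent. When all three are present, it can multiply the leading $\sqrt T$ term by $\sqrt D$, which cancels the linear speedup on a ring. The upper bound holds on every connected graph and is attained by Random-Window Gradient Descent (RWGD). The lower bound holds for all randomized algorithms. For steady drift in dimension $d$, the same formula holds with $\min\{\ell,dL\}$ in place of $\ell$, up to a logarithmic factor.

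## 1 INTRODUCTION

In D-ONO, agent $i$ plays $\mathbf x_{i,t}$ in round $t$, queries a gradient of its local loss $f_{i,t}$, and exchanges messages with its neighbors. It is charged $\|\nabla f_t(\mathbf x_{i,t})\|^2$, where $f_t=\frac1n\sum_j f_{j,t}$. For losses with Lipschitz gradients, Anonymous (2027) showed that the algorithm ADGT has regret $\tilde O(\rho^{-1/2}(1+V_T)+\sigma\sqrt{(1+V_T)T/n})$, and that this is nearly optimal among linear-span algorithms. Here $\rho$ is the spectral gap and $V_T$ is the function variation. The topology does not affect the $\sqrt T$ term, which enjoys a linear speedup.

One step of that analysis is not needed by a single learner. ADGT sums gradients over a block of rounds, so it needs losses with close values to have close gradients. This is deduced from the smoothness of $f_t-f_s$, which involves a *lower* curvature bound on $f_s$. Online gradient descent uses only the descent lemma, which is an *upper* curvature bound.

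The two bounds can be very different. Mixture likelihoods and soft clustering losses have the form $f=-\tau\log\sum_k e^{-\phi_k/\tau}$. With weights $\pi_k\propto e^{-\phi_k/\tau}$,
$$\nabla^2f=\sum_k\pi_k\nabla^2\phi_k-\tau^{-1}\operatorname{Cov}_\pi(\nabla\phi_k).$$
The upper curvature is at most that of the components, while the lower curvature diverges as the assignments become sharp. This raises our question: *what does a network pay for negative curvature that a single learner can ignore?*

Let the losses be bounded by $M$, with curvature in $[-\ell,L]$ and variation at most $V$, where $V\ge M$. Define
$$S=\sigma\sqrt{\frac{LVT}{n}},\qquad \Gamma(\ell)=\min\Big\{\sqrt D,\ \max\Big\{1,\Big(\frac{D\ell V}{S}\Big)^{1/3}\Big\}\Big\},$$
$$\Psi(\ell)=\min\{LMT,\ DLV+\Gamma(\ell)S\},\tag{1}$$
with $\Gamma=\sqrt D$ when $S=0$. Our contributions are as follows.

- We prove that RWGD has regret $O(\Psi(\ell))$ on every connected graph. It uses the gradients from one random window in each block and skips the rest.
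- We prove a lower bound $\Omega(\Psi(\ell))$ on every vertex-transitive graph, for all randomized algorithms. At $\ell=L$, our bounds have no logarithmic gap and need no linear-span restriction. Anonymous (2027) left the removal of that restriction open.
- Under steady drift, we show that a random perturbation replaces $\ell$ by $dL$, and that this is optimal up to a factor $O(\log^{1/3}(nT))$.
- We show that ADGT can lose a factor $\ell/L$ even with exact gradients.

**Table 1:** Individual local regret in high dimension, for $V\ge M$ and with the cap $LMT$ omitted. The upper bounds for ADGT are written with smoothness constant $\ell$, and $B$ is its block length.

| Setting | Algorithm | Local Regret Bound | Reference |
|---|---|---|---|
| deterministic | ADGT | $\tilde O(\rho^{-1/2}\ell V)$ | Anonymous (2027) |
| deterministic | ADGT | $\Omega(B\ell V)$ | Proposition 6.1 |
| deterministic | minimax | $\Theta(DLV)$ | Corollary 5.3 |
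| stochastic | ADGT | $\tilde O(\rho^{-1/2}\ell V+\sqrt{\ell/L}\,S)$ | Anonymous (2027) |
| stochastic | minimax | $\Theta(DLV+\Gamma(\ell)S)$ | Corollary 5.3 |
| stochastic, $\ell=\infty$ | minimax | $\Theta(DLV+\sqrt D\,S)$ | Corollary 5.3 |

### 1.1 Related Work

**Online non-convex optimization.** Local regret is due to Hazan et al. (2017). Guan et al. (2024) studied its unsmoothed form under a function-variation budget, and Hallak (2026) treats composite losses under gradient variation. Ji et al. (2026) consider difference-of-convex compositions with a smoothed regret. These works concern one learner.

**Decentralized and delayed optimization.** In static smooth problems, topology affects only lower-order terms (Lu & De Sa, 2021; Yuan et al., 2022). A factor $\rho^{-1/4}$ multiplies $\sqrt T$ in adversarial decentralized convex optimization (Wan et al., 2024), where the losses may change arbitrarily. Our factor $\sqrt D$ appears even with constant total variation.

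Tree aggregation of minibatches (Dekel et al., 2012) and interleaving learners to absorb delay (Weinberger & Ordentlich, 2002) are standard. Ryabchenko et al. (2026) describe alternating learners that sample one gradient per block, in order to meet a capacity constraint. In our problem, subsampling is optimal although every sample is available.

**Upper and lower curvature.** The two constants have been separated in offline finite-sum optimization (Allen-Zhu, 2017; Zhou & Gu, 2019). Our hard instance uses random codebooks, as in rate-distortion theory (Shannon, 1959), and the regularization of Lasry & Lions (1986). Lemma A.3 is a relative of the reverse Poincaré inequalities for differences of convex functions (Delalande & Mérigot, 2023).

### 1.2 Paper Organization

Section 2 gives the model and Section 3 the algorithm. Sections 4 and 5 state the upper and lower bounds. Section 6 examines ADGT on an explicit instance, and Section 7 concludes. The appendices contain the full proofs.

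## 2 PRELIMINARIES

### 2.1 Notations and Assumptions

The network is a connected undirected graph $G$ on $[n]$, with $n\ge2$ and diameter $D$. The losses $f_{i,t}:\mathbb R^d\to\mathbb R$ are differentiable and are fixed before play begins. We write $\|h\|_\infty=\sup_{\mathbf x}|h(\mathbf x)|$. For $2\le t\le T$, let $\nu_t=\max_i\|f_{i,t}-f_{i,t-1}\|_\infty$, and let $\nu_t=0$ otherwise.

**Assumption 2.1.** Every local loss satisfies $\|f_{i,t}\|_\infty\le M$, where $M>0$.

**Assumption 2.2.** There are $0<L\le\ell\le\infty$, with $L$ finite, such that every local loss $f$ satisfies
$$-\tfrac\ell2\|\mathbf y-\mathbf x\|^2\le f(\mathbf y)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle\le\tfrac L2\|\mathbf y-\mathbf x\|^2\quad\text{for all }\mathbf x,\mathbf y.$$
We say that $f$ has curvature in $[-\ell,L]$. Ordinary smoothness is the case $\ell=L$.

**Assumption 2.3.** The variation $V_T=\sum_t\nu_t$ is at most $V$.

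**Assumption 2.4.** Given the algorithm's random seed and all earlier rounds, the $n$ oracle replies of a round are independent. Each is an unbiased estimate of the queried local gradient, with mean squared error at most $\sigma^2$.

The next assumption is used only for the dimension-dependent upper bound. Our lower-bound instances all satisfy it.

**Assumption 2.5 (steady drift).** Any $3D$ consecutive terms $\nu_t$ sum to at most $\omega:=4DV/T$.

### 2.2 Individual Local Regret and Algorithm Class

The regret of agent $i$ is
$$\mathcal R_i(T)=\sum_{t=1}^T\|\nabla f_t(\mathbf x_{i,t})\|^2.$$
By Lemma A.1, it never exceeds $4LMT$.

**Definition 2.6 (Decentralized randomized algorithms).** In each round, every agent plays one point and queries one possibly different point. The two points of agent $i$ in round $t$ are measurable functions of a shared random seed and the replies indexed by
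$$\mathcal C(i,t)=\{(j,t'):\ t'<t,\ \operatorname{dist}(i,j)\le t-t'\}.$$
The algorithm may know the graph and all problem parameters.

Information thus travels one edge per round, and messages are otherwise unrestricted. This is a graph oracle model in the sense of Woodworth et al. (2018).

## 3 ALGORITHM

Fix a window length $m\in[D]$ and let $B=m\lceil2D/m\rceil$, so that $2D\le B\le3D$. Block $z$ is $\tau_z=\{(z-1)B+1,\dots,zB\}$. It is split into $B/m$ windows of $m$ consecutive rounds.

> **Algorithm 1** Random-Window Gradient Descent (RWGD)
>
> **Input:** $m$, stepsize $\gamma$, perturbation level $\theta\ge0$, and a breadth-first spanning tree.
>
> **Initialize:** $\mathbf u_1=\mathbf u_2=\mathbf 0$.
>
> **For** $z=1,2,\dots$:
> 1. From the shared seed, draw independently a uniform window $I_z$ of $\tau_z$, a scalar $\xi_z\sim\mathrm{Exp}(1)$, and $\mathbf Z_z\sim\mathcal N(\mathbf 0,\mathbf I_d)$.
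> 2. Every agent plays $\mathbf x_z=\mathbf u_z+\sqrt{2\theta\xi_z}\,\mathbf Z_z$ throughout $\tau_z$.
> 3. Every agent queries $\mathbf x_z$ in the rounds of $I_z$.
> 4. During block $z+1$, the average $\hat{\mathbf g}_z$ of these $nm$ replies is computed up the tree and broadcast down it.
> 5. Every agent then sets $\mathbf u_{z+2}=\mathbf x_z-\gamma\hat{\mathbf g}_z$.

Step 4 takes at most $2D\le B$ rounds, so $\mathbf u_{z+2}$ is ready in time. Each message is one vector. For $\theta=0$, RWGD is a linear-span algorithm. Throughout, we take
$$\Delta=2M+V,\qquad\gamma=\min\Big\{\frac1L,\ \sqrt{\frac{nmB\Delta}{L\sigma^2T}}\Big\}.\tag{2}$$

The window length balances two effects. A long window reduces noise. However, near a sharp concave ridge, a tiny drift can reverse the gradient. A long average can then vanish while every gradient in it is large.

## 4 LOCAL REGRET ANALYSIS

### 4.1 RWGD without Perturbation

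**Theorem 4.1.** *Under Assumptions 2.1–2.4, RWGD with $\theta=0$ and any $m\in[D]$ satisfies, for every agent $i$,*
$$\mathbb E[\mathcal R_i(T)]\le18DL\Delta+11\sigma\sqrt{\frac{DL\Delta T}{nm}}+4(m-1)\ell V,$$
*where $0\cdot\infty=0$. If $V\ge M$, the choice $m=\lceil D/\Gamma(\ell)^2\rceil$ gives $\mathbb E[\mathcal R_i(T)]=O(\Psi(\ell))$.*

*Proof sketch.* The descent lemma controls the average gradient of the sampled window and uses only $L$. Since the window is uniform, this controls all window averages in expectation. What remains is the fluctuation of the gradient inside each window. This is the only place where $\ell$ enters.

**Remark 4.2 (When negative curvature is free).** The bound is independent of $\ell$ if $\sigma=0$ (take $m=1$), if $V=0$ (take $m=D$), or if $D=1$.

### 4.2 RWGD with Perturbation

In finite dimension, a random perturbation can stand in for the lower curvature bound.

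**Theorem 4.3.** *Under Assumptions 2.1–2.5 with $V\ge M$, and even for $\ell=\infty$, RWGD with $\theta=\omega/(dL)$ satisfies*
$$\mathbb E[\mathcal R_i(T)]\le42DL\Delta+25\sigma\sqrt{\frac{DL\Delta T}{nm}}+19(m-1)dL\Delta.$$
*The choice $m=\lceil D/\Gamma(dL)^2\rceil$ gives $\mathbb E[\mathcal R_i(T)]=O(\Psi(dL))$.*

*Proof sketch.* At the perturbed point, gradient fluctuations are controlled by the expected absolute Laplacian of the losses. The positive part of the Laplacian is at most $dL$. If its negative part is large, the perturbation itself lowers the loss. The total decrease available is $O(\Delta)$, so the negative part is $O(dL)$ on average.

## 5 LOWER BOUNDS ON D-ONO

In this section, $G$ is vertex-transitive and $V\ge M$. Rings, tori, hypercubes and ring-lattices are examples of such graphs. All implied constants are universal.

We first record the two familiar terms. Anonymous (2027) proved their counterparts for linear-span algorithms in high dimension.

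**Theorem 5.1.** *For every $d\ge1$, every algorithm in Definition 2.6 and every agent $i$, there is an instance satisfying Assumptions 2.1–2.5 with $\ell=L$ such that*
$$\mathbb E[\mathcal R_i(T)]=\Omega(\min\{LMT,\ DLV+S\}).$$

The main lower bound shows that the factor $\Gamma(\ell)$ is necessary. Let $J=\lceil2\ln(2000nT^2)\rceil$.

**Theorem 5.2.** *Suppose that*
$$d\ge J\min\{\ell/L,\ \sqrt D\,S/(LV)\}.\tag{3}$$
*For every algorithm in Definition 2.6 and every agent $i$, there is an instance satisfying Assumptions 2.1–2.5 such that $\mathbb E[\mathcal R_i(T)]=\Omega(\Psi(\ell))$. Its oracle noise is additive and Gaussian.*

*Proof sketch.* The proof has three steps.

- Each epoch receives an independent random landscape, built from squared distances to Poisson point sets. The loss is a smoothed minimum of all the landscapes. Each landscape is raised in proportion to its distance in time from the present epoch.
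- An old landscape can be observed again only at a point where it is unusually low. The depth that an algorithm can find grows at most linearly in the number of samples it has of that landscape.
- An agent hears from $O(nr/D)$ agents within $r$ rounds. Old landscapes rise faster than this information arrives. Hence every query sees only the current landscape, and the played points have large gradients.

**Corollary 5.3.** *Let $\mathcal R^*$ be the infimum over algorithms of the supremum over instances of $\max_i\mathbb E[\mathcal R_i(T)]$.*

1. *Under Assumptions 2.1–2.4 and (3), $\mathcal R^*=\Theta(\Psi(\ell))$.*
2. *Under Assumptions 2.1–2.5, for every $d\ge1$ and with $\ell_d=\min\{\ell,dL\}$,*
$$\Omega\big(J^{-1/3}\Psi(\ell_d)\big)\le\mathcal R^*\le O\big(\Psi(\ell_d)\big).$$

**Remark 5.4 (Linear speedup).** The term $\Gamma(\ell)S$ has three regimes:
$$\Gamma(\ell)S=\begin{cases}\sigma\sqrt{DLVT/n},& S\le\ell V/\sqrt D,\\[2pt] (D\ell L\sigma^2V^2T/n)^{1/3},&\ell V/\sqrt D\le S\le D\ell V,\\[2pt] \sigma\sqrt{LVT/n},&S\ge D\ell V.\end{cases}$$
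Linear speedup therefore begins at $T\asymp nD^2\ell^2V/(L\sigma^2)$. For $\ell=\infty$ in high dimension, the effective number of agents is $n/D$ at every horizon. This is $\Theta(\sqrt n)$ on a square torus and $\Theta(1)$ on a ring.

**Remark 5.5 (Spectral gap).** For each $\rho\in[1-\cos(\pi/n),1]$, some ring-lattice has a gossip matrix with gap $\rho$ and diameter $\Theta(\rho^{-1/2})$ (Yuan et al., 2022, Theorem 1). On these graphs, the rate for $\ell=\infty$ is $\rho^{-1/2}LV+\rho^{-1/4}S$, capped at $LMT$.

## 6 A SYNTHETIC INSTANCE

ADGT starts at the origin and moves only in response to sums of gradients over whole blocks. The following instance makes every such sum vanish.

**Proposition 6.1.** *Let $d=1$, $\sigma=0$ and $\ell<\infty$. For any block length $B\ge2$ dividing $T$, there is an instance satisfying Assumptions 2.1–2.4 on which ADGT, with any stepsize, has regret at least $\frac16\min\{LMT,B\ell V\}$ at every agent.*

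*Proof.* Let $g>0$ satisfy $g^2=\min\{LM,B\ell V/(4T)\}$. Let $\varphi$ be the even function with $\varphi(0)=0$ and
$$\varphi'(u)=-\min\big\{\ell u,\ (g-L(u-g/\ell))_+\big\}\qquad(u\ge0).$$
It is $g$-Lipschitz, has curvature in $[-\ell,L]$, and satisfies $|\varphi|\le g^2/L\le M$.

Give every agent the loss $\varphi(x+s_tg/\ell)$. In each block, $s_t=1$ in the first $\lfloor B/2\rfloor$ rounds, $s_t=-1$ in the last $\lfloor B/2\rfloor$ rounds, and $s_t=0$ in the middle round if there is one. Then $V_T\le4g^2T/(B\ell)\le V$.

The derivative at the origin is $-s_tg$, which sums to zero over each block. So ADGT never moves, and its regret is at least $\frac23g^2T$. ∎

On the same instance, RWGD with $m=1$ has expected regret at most $18DL\Delta$.

## 7 CONCLUSION

We determined how the minimax local regret of D-ONO depends on the upper and lower curvature separately. The lower curvature matters only through the combination of drift, noise and latency. It can cost up to a factor $\sqrt D$ in the statistical term, and a suitably shortened sampling window attains the optimal rate.

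**Future work.** The matching bounds assume $V\ge M$ and a vertex-transitive graph, and the tuning of RWGD uses the problem parameters. The finite-dimensional result has a logarithmic gap. We do not know whether it holds without steady drift.

## A LOCAL REGRET ANALYSIS OF RWGD

### A.1 Descent and Regret Decomposition

We begin with a classical inequality.

**Lemma A.1.** *If $h$ is bounded and differentiable with upper curvature $K>0$, then $\|\nabla h(\mathbf x)\|^2\le4K\|h\|_\infty$ for all $\mathbf x$.*

*Proof.* We have $-2\|h\|_\infty\le h(\mathbf x-\nabla h(\mathbf x)/K)-h(\mathbf x)\le-\|\nabla h(\mathbf x)\|^2/(2K)$. ∎

If $T<B$, the regret is at most $4LMT\le6DL\Delta$, so the displayed bounds of Theorems 4.1 and 4.3 hold. Assume from now on that $T\ge B$, and let $N=\lceil T/B\rceil$, so that $NB\le2T$. Complete the last block by repeating the losses of round $T$. This adds no variation and can only increase the regret.

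For a window $I$, put $F_I=\frac1m\sum_{t\in I}f_t$ and $V_I=\sum_{t\in I}\nu_t$. Define
$$Y_z=\|\nabla F_{I_z}(\mathbf x_z)\|^2,\qquad P_z=F_{I_z}(\mathbf u_z)-F_{I_z}(\mathbf x_z),$$
$$U_z=\sum_{\text{windows }I\subset\tau_z}\ \frac1m\sum_{\substack{s,t\in I\\s<t}}\|\nabla f_t(\mathbf x_z)-\nabla f_s(\mathbf x_z)\|^2.$$

**Lemma A.2.** *For every $\theta\ge0$,*
$$\mathbb E[\mathcal R_i(T)]\le B\sum_{z=1}^N\mathbb EY_z+\sum_{z=1}^N\mathbb EU_z,\tag{4}$$
$$\frac\gamma2\sum_{z=1}^N\mathbb EY_z+\sum_{z=1}^N\mathbb EP_z\le3\Delta.\tag{5}$$

*Proof.* Any $m$ vectors $\mathbf a_t$ with mean $\bar{\mathbf a}$ satisfy
$$\sum_t\|\mathbf a_t\|^2=m\|\bar{\mathbf a}\|^2+\frac1m\sum_{s<t}\|\mathbf a_t-\mathbf a_s\|^2.$$
Apply this to the gradients in each window. Since $I_z$ is uniform and independent of $\mathbf x_z$, we have $\mathbb E\sum_{I\subset\tau_z}m\|\nabla F_I(\mathbf x_z)\|^2=B\,\mathbb EY_z$. This proves (4).

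Given $\mathbf x_z$ and $I_z$, the vector $\hat{\mathbf g}_z$ has mean $\nabla F_{I_z}(\mathbf x_z)$ and variance at most $\sigma^2/(nm)$. The upper curvature bound and $\gamma\le1/L$ give
$$\frac\gamma2\mathbb EY_z+\mathbb EP_z\le\mathbb E\big[F_{I_z}(\mathbf u_z)-F_{I_z}(\mathbf u_{z+2})\big]+\frac{\gamma^2L\sigma^2}{2nm}.$$
Summed over the blocks of one parity, the differences in brackets total at most
$$2M+\sum_z\|F_{I_{z+2}}-F_{I_z}\|_\infty.$$
To bound the last sum, pair the $r$-th round of $I_z$ with the $r$-th round of $I_{z+2}$. For each fixed $r$, the resulting time intervals do not overlap, so their variations total at most $V$. Averaging over $r\in[m]$ bounds the sum by $V$.

The two parities therefore contribute at most $2\Delta$. By (2), the noise terms total at most $NB\Delta/(2T)\le\Delta$. ∎

### A.2 Proof of Theorem 4.1

For $\theta=0$ we have $P_z=0$. Hence (5) and (2) yield
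$$B\sum_z\mathbb EY_z\le\frac{6B\Delta}\gamma\le6BL\Delta+6\sigma\sqrt{\frac{BL\Delta T}{nm}}.\tag{6}$$

If $m=1$ or $V=0$, then $U_z=0$. Otherwise we may assume $\ell<\infty$. For $s,t\in I$, the function $f_t-f_s$ has upper curvature $L+\ell\le2\ell$ and supremum norm at most $V_I$. By Lemma A.1, its squared gradient is at most $8\ell V_I$. Thus $\sum_zU_z\le4(m-1)\ell V$. Substituting into (4) and using $B\le3D$ proves the displayed bound.

Now let $V\ge M$, so that $\Delta\le3V$. Write $\Gamma=\Gamma(\ell)$ and take $m=\lceil D/\Gamma^2\rceil$. The noise term is $O(S\sqrt{D/m})=O(\Gamma S)$. If $\Gamma=\sqrt D$, then $m=1$ and the last term vanishes. Otherwise $D\ell V\le\Gamma^3S$, so
$$(m-1)\ell V\le D\ell V/\Gamma^2\le\Gamma S.$$
Together with the bound $4LMT$, this gives $O(\Psi(\ell))$. ∎

### A.3 Proof of Theorem 4.3

Let $\boldsymbol\zeta=\sqrt{2\theta\xi}\,\mathbf Z$ be the perturbation of Algorithm 1. For a function $f$, write $P_f(\mathbf u)=f(\mathbf u)-\mathbb Ef(\mathbf u+\boldsymbol\zeta)$.

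**Lemma A.3.** *Let $f,g$ be bounded and differentiable with upper curvature $L$, and suppose $\|f-g\|_\infty\le\eta$. Then $P_f(\mathbf u)\ge-dL\theta$, and*
$$\mathbb E\|\nabla(f-g)(\mathbf u+\boldsymbol\zeta)\|^2\le\frac\eta\theta\Big(\frac\eta2+2dL\theta+P_f(\mathbf u)+P_g(\mathbf u)\Big).$$

*Proof.* First suppose that $f$ and $g$ have bounded derivatives of every order. Let $\mathcal L$ denote the Laplacian. For any such function $\phi$, the map $\tau\mapsto\mathbb E\phi(\mathbf u+\sqrt{2\tau}\,\mathbf Z)$ has derivative $\mathbb E\mathcal L\phi(\mathbf u+\sqrt{2\tau}\,\mathbf Z)$. Integration by parts against the exponential law of mean $\theta$ gives
$$\theta\,\mathbb E\mathcal L\phi(\mathbf u+\boldsymbol\zeta)=\mathbb E\phi(\mathbf u+\boldsymbol\zeta)-\phi(\mathbf u).\tag{7}$$
Since $\mathcal Lf\le dL$, the first claim follows.

Put $h=f-g$ and apply (7) to $h^2/2$. With all functions evaluated at $\mathbf u+\boldsymbol\zeta$,
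$$\theta\,\mathbb E\big[\|\nabla h\|^2+h\mathcal Lh\big]\le\eta^2/2.$$
Both $dL-\mathcal Lf$ and $dL-\mathcal Lg$ are nonnegative, so $|\mathcal Lh|\le2dL-\mathcal Lf-\mathcal Lg$. By (7),
$$\theta\,\mathbb E|\mathcal Lh|\le2dL\theta+P_f(\mathbf u)+P_g(\mathbf u).$$
The second claim now follows from $|h|\le\eta$.

For general $f$ and $g$, convolve both with a smooth compactly supported mollifier. This preserves the hypotheses. The gradients are bounded by Lemma A.1. As the mollifier shrinks, the functions therefore converge uniformly, and their gradients converge boundedly almost everywhere. Since $\boldsymbol\zeta$ has a density, both inequalities pass to the limit. ∎

We turn to the theorem. Note that $dL\theta=\omega$ and $N\omega\le(2T/B)(4DV/T)\le4V$. Let
$$\bar P_z=\mathbb E[P_z\mid\mathbf u_z]=\frac1B\sum_{t\in\tau_z}P_{f_t}(\mathbf u_z)\ge-\omega.$$
Then (5) gives
$$\frac\gamma2\sum_z\mathbb EY_z\le3\Delta+4V\le7\Delta,\qquad\sum_z\mathbb E\bar P_z\le3\Delta.\tag{8}$$

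Any two global losses in a block differ by at most $\omega$, so $P_{f_t}(\mathbf u_z)\le\bar P_z+2\omega$ for $t\in\tau_z$. For $s,t$ in a window $I\subset\tau_z$, Lemma A.3 with $\eta=V_I\le\omega$ gives
$$\mathbb E\big[\|\nabla f_t(\mathbf x_z)-\nabla f_s(\mathbf x_z)\|^2\mid\mathbf u_z\big]\le\frac{2V_I}\theta(4\omega+\bar P_z).$$
The last factor is nonnegative, and $\sum_{I\subset\tau_z}V_I\le\omega=dL\theta$. Therefore
$$\sum_z\mathbb EU_z\le(m-1)dL\sum_z(4\omega+\mathbb E\bar P_z)\le19(m-1)dL\Delta.$$

By (8), inequality (6) holds with $14$ in place of $6$. Substitution into (4) proves the displayed bound. The choice of $m$ is handled as in Appendix A.2, with $dL$ in place of $\ell$. ∎

## B LOWER BOUNDS OF D-ONO

We construct random instances whose every realization is admissible. A lower bound on the average regret then gives a fixed hard instance.

### B.1 Balls in Vertex-Transitive Graphs

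All balls of integer radius $r\ge0$ have the same size $v(r)$. Along a shortest path of length $D$, choose vertices spaced $2r+1$ apart. Their $\lfloor D/(2r+1)\rfloor+1$ balls of radius $r$ are disjoint. Hence
$$v(r)\le\frac{(2r+1)n}D,\qquad\text{and}\qquad v(r)\le\frac n2\ \text{ if }2r+1\le D.\tag{9}$$

Fix the agent $i$, and divide time into epochs of $m$ rounds. Let
$$A_m=\{j:\operatorname{dist}(i,j)\ge m\}.$$
If $m\le\lceil D/2\rceil$, then $|A_m|\ge n/2$ by (9). No reply received in $A_m$ can affect a decision of agent $i$ in the same epoch.

### B.2 Proof of Theorem 5.1

We use a two-point test in each epoch, in the manner of Besbes et al. (2015). For $m\in[T]$, let $a=\min\{M,mV/(2T)\}$. Draw independent uniform phases $\vartheta_p\in\{0,\pi/2\}$. If $t$ is the $r$-th round of epoch $p$, set
$$\phi_t(\mathbf x)=a_t\cos\big(\sqrt{L/a}\,[\mathbf x]_1-\vartheta_p\big),\qquad a_t=\frac am\min\{r,m+1-r\}.$$
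These functions are $L$-smooth and bounded by $M$. Consecutive ones differ by at most $2a/m\le V/T$. We give $\phi_t$ to a fixed set of at least $n/2$ agents, and the zero loss to the others.

At every point, the squared gradients of $\phi_t$ under the two phases sum to $La_t^2/a$. Suppose that the laws of $\mathbf x_{i,t}$ under the two values of the current phase are within total variation distance $1/2$. Then $\mathbb E\|\nabla\phi_t(\mathbf x_{i,t})\|^2\ge La_t^2/(4a)$.

The mean of $a_t$ over a complete epoch is at least $a/4$, and complete epochs cover at least $T/2$ rounds. If the total variation condition holds in every round, we obtain
$$\mathbb E[\mathcal R_i(T)]\ge\frac{LaT}{512}=\frac1{512}\min\Big\{LMT,\frac{mLV}2\Big\}.\tag{10}$$

*Latency.* Take $m=\min\{T,\lceil D/2\rceil\}$, give $\phi_t$ to $A_m$, and use exact gradients. The two laws coincide. Since $V\ge M$, the bound (10) is $\Omega(\min\{LMT,DLV\})$.

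*Noise.* If $S<LV$, the preceding bound suffices. Otherwise take $m=\min\{T,\lfloor S/(LV)\rfloor\}$, give $\phi_t$ to every agent, and add $\mathcal N(0,\sigma^2)$ noise to the first coordinate. The two possible means of a reply differ by at most $\sqrt{2La}$. By the chain rule, the Kullback–Leibler divergence accumulated in an epoch is at most
$$\frac{nmLa}{\sigma^2}\le\frac{(mLV)^2}{2S^2}\le\frac12.$$
Pinsker's inequality gives the total variation condition. The bound (10) is then $\Omega(\min\{LMT,S\})$.

The larger of the two bounds proves the theorem. ∎

### B.3 Hard-to-Learn Non-Convex Function

For a bounded function $H$ and $\lambda\ge2$, define the sup-convolution
$$H^\lambda(\mathbf x)=\sup_{\mathbf y}\Big\{H(\mathbf y)-\frac\lambda2\|\mathbf y-\mathbf x\|^2\Big\}.$$
The following properties are standard (Lasry & Lions, 1986). We include the proof for completeness.

**Lemma B.1.** *Let $H$ be bounded and $K$-Lipschitz, with $H-\frac12\|\cdot\|^2$ concave.*

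1. *$H^\lambda$ is differentiable and $K$-Lipschitz, has curvature in $[-\lambda,2]$, and takes values in $[\inf H,\sup H]$.*
2. *The maximizer $\mathbf y^*$ is unique, $\|\mathbf y^*-\mathbf x\|\le2K/\lambda$, and $\nabla H^\lambda(\mathbf x)=\lambda(\mathbf y^*-\mathbf x)$.*
3. *If $\tilde H$ satisfies the same hypotheses, then $\|H^\lambda-\tilde H^\lambda\|_\infty\le\|H-\tilde H\|_\infty$. If moreover $H=\tilde H$ on the closed ball of radius $2K/\lambda$ about $\mathbf x$, then $\nabla H^\lambda(\mathbf x)=\nabla\tilde H^\lambda(\mathbf x)$.*

*Proof.* The range, Lipschitz and supremum-norm claims follow from the formula $H^\lambda(\mathbf x)=\sup_{\mathbf v}\{H(\mathbf x+\mathbf v)-\frac\lambda2\|\mathbf v\|^2\}$.

The function $H^\lambda+\frac\lambda2\|\cdot\|^2$ is a supremum of affine functions, so it is convex. The quadratic form $\frac12\|\mathbf y\|^2-\frac\lambda2\|\mathbf y-\mathbf x\|^2-\|\mathbf x\|^2$ is nonpositive, so it is jointly concave. Adding $H(\mathbf y)-\frac12\|\mathbf y\|^2$ and maximizing over $\mathbf y$ shows that $H^\lambda-\|\cdot\|^2$ is concave. These two facts give differentiability and the curvature bounds.

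The objective is strongly concave in $\mathbf y$, so it has a unique maximizer. Comparison with $\mathbf y=\mathbf x$ gives $\|\mathbf y^*-\mathbf x\|\le2K/\lambda$. The function $H(\mathbf y^*)-\frac\lambda2\|\mathbf y^*-\cdot\|^2$ touches $H^\lambda$ from below at $\mathbf x$, which gives the gradient formula. Finally, two functions that agree on the stated ball have the same maximizer. ∎

Fix an integer $k\ge1$ and set $\lambda=8k$. Let $\Pi$ be a homogeneous Poisson process in $\mathbb R^k$ with one expected point in a unit ball. Define
$$q(\mathbf u)=\tfrac12\min\{\operatorname{dist}(\mathbf u,\Pi),2\}^2.$$
With independent copies $q_1,\dots,q_J$, define the *landscape*
$$Q(\mathbf x)=\sum_{b=1}^Jq_b(\mathbf x^b),\qquad\mathbf x=(\mathbf x^1,\dots,\mathbf x^J)\in(\mathbb R^k)^J.$$
The function $q$ is $2$-Lipschitz, and $q-\frac12\|\cdot\|^2$ is an infimum of concave functions. So $Q$ satisfies the hypotheses of Lemma B.1 with $K=2\sqrt J$, and $0\le Q\le2J$.

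**Lemma B.2.** *For every fixed $\mathbf x$ and every $u\ge0$,*
$$\mathbb P\big(|Q(\mathbf x)-J/2|>u\big)\le4^Je^{-ku/2},\qquad\mathbb E\|\nabla Q^\lambda(\mathbf x)\|^2\ge J/124.$$

*Proof.* Fix $\mathbf u\in\mathbb R^k$ and let $r=\operatorname{dist}(\mathbf u,\Pi)$. Then $W=r^k$ has law $\mathrm{Exp}(1)$. For $r\le1$,
$$|q(\mathbf u)-\tfrac12|=\tfrac12(1-r^2)\le-\ln r.$$
For $r\ge1$,
$$|q(\mathbf u)-\tfrac12|=\int_1^{\min\{r,2\}}y\,dy\le4\ln r.$$
Hence
$$\mathbb E\exp\big(\tfrac k2|q(\mathbf u)-\tfrac12|\big)\le\mathbb E[W^{-1/2}+W^2]=\sqrt\pi+2<4.$$
Independence and Markov's inequality give the tail bound.

Next consider the event that the ball of radius $1+1/k$ about $\mathbf u$ contains exactly one point $\mathbf c$ of $\Pi$, and that $\frac12\le\|\mathbf c-\mathbf u\|\le1$. Its probability is
$$(1-2^{-k})\exp\big(-(1+1/k)^k\big)\ge\tfrac12e^{-e}\ge\tfrac1{31}.$$
On this event, $q=\frac12\|\cdot-\mathbf c\|^2$ on the ball of radius $4/\lambda=1/(2k)$ about $\mathbf u$. By Lemma B.1, that ball contains the maximizer, which is therefore $\mathbf u+(\mathbf u-\mathbf c)/(\lambda-1)$. Thus
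$$\|\nabla q^\lambda(\mathbf u)\|=\frac\lambda{\lambda-1}\|\mathbf u-\mathbf c\|\ge\frac12.$$
Since $Q^\lambda(\mathbf x)=\sum_bq_b^\lambda(\mathbf x^b)$, the second claim follows. ∎

### B.4 Proof of Theorem 5.2

**Step 1: A normalized instance.** Fix $m\le\lceil D/2\rceil$. For each epoch $s\in[\lceil T/m\rceil]$, draw an independent landscape $Q_s$. Put
$$\delta=\frac{32J}k,\qquad H_p=\min_s\{Q_s+\delta|p-s|\},\qquad\varsigma^2=\frac{8m^2n}D.$$
Each $H_p$ satisfies the hypotheses of Lemma B.1 with $K=2\sqrt J$. Moreover, $0\le H_p\le2J$ and $\|H_{p+1}-H_p\|_\infty\le\delta$.

In epoch $p$, the agents in $A_m$ have loss $H_p^\lambda$, and their replies carry independent $\mathcal N(\mathbf 0,\varsigma^2\mathbf I_{kJ})$ noise. All other agents have zero loss and receive zero replies.

Call a point $\mathbf x$ *typical for epoch $p$* if
$$|Q_s(\mathbf x)-J/2|\le\frac\delta4(|p-s|+1)\quad\text{for every epoch }s.\tag{11}$$
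At such a point, every $s\ne p$ satisfies
$$Q_s(\mathbf x)+\delta|p-s|-Q_p(\mathbf x)\ge\delta\Big(\frac34|p-s|-\frac12\Big)\ge\frac{8J}k.$$
The left side is $2K$-Lipschitz. On the ball of radius $2K/\lambda$ about $\mathbf x$, it changes by at most $4K^2/\lambda=2J/k$. So $H_p=Q_p$ on that ball, and Lemma B.1 gives
$$\nabla H_p^\lambda(\mathbf x)=\nabla Q_p^\lambda(\mathbf x).\tag{12}$$

**Step 2: The algorithm sees only typical points.** Consider an *ideal run*, in which the replies to $A_m$ in epoch $p$ have mean $\nabla Q_p^\lambda$ instead of $\nabla H_p^\lambda$. It uses the same seed, landscapes and noise as the real run.

Let $\mathbf x$ be a point played or queried in the ideal run by some agent $j$, in a round $t$ of epoch $p$. Fix an epoch $s$ and put $w=|p-s|+1$. Let $\mathcal E$ be the event that (11) fails for this $\mathbf x$ and this $s$.

Let $N_s$ be the number of pairs in $\mathcal C(j,t)$ whose round lies in epoch $s$. If $s>p$, then $N_s=0$. If $s\le p$, each such pair belongs to an agent within distance $wm-1$ of $j$. In both cases, (9) gives
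$$N_s\le m\,v(wm-1)\le\frac{2wm^2n}D=\frac{w\varsigma^2}4.\tag{13}$$

By the triangle inequality, $(j',t')\in\mathcal C(j,t)$ implies $\mathcal C(j',t')\subset\mathcal C(j,t)$. The replies in $\mathcal C(j,t)$ can therefore be generated in time order without reference to any other reply. Let $\mathbb P$ be the joint law of these replies, the seed and the landscapes. Define $\mathbb P_0$ in the same way, except that the replies of epoch $s$ have mean zero.

In the ideal run, $Q_s$ enters only through the means of the replies in epoch $s$. So $\mathbf x$ is independent of $Q_s$ under $\mathbb P_0$. Lemma B.2 with $u=w\delta/4=8Jw/k$ gives
$$\mathbb P_0(\mathcal E)\le4^Je^{-4Jw}.$$

The likelihood ratio $\Lambda=d\mathbb P/d\mathbb P_0$ is a product of at most $N_s$ factors of the form
$$\exp\big(\langle\boldsymbol\mu,\mathbf g\rangle/\varsigma^2-\|\boldsymbol\mu\|^2/(2\varsigma^2)\big).$$
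Here $\mathbf g$ is a reply and $\boldsymbol\mu$ is $\nabla Q_s^\lambda$ at the corresponding query, so $\|\boldsymbol\mu\|^2\le4J$. The vector $\boldsymbol\mu$ is determined by the landscapes, the seed and the preceding replies. Conditionally on these, the factor has second moment $\exp(\|\boldsymbol\mu\|^2/\varsigma^2)$ under $\mathbb P_0$. Successive conditioning and (13) give
$$\mathbb E_0\Lambda^2\le\exp(4JN_s/\varsigma^2)\le e^{Jw}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal E)^2\le\mathbb P_0(\mathcal E)\,\mathbb E_0\Lambda^2\le4^Je^{-3Jw}\le e^{-J}.$$

There are at most $2nT$ points and at most $T$ epochs. Hence, except with probability $2nT^2e^{-J/2}\le10^{-3}$, every point of the ideal run is typical for its epoch. On this event, (12) and induction over the rounds show that the real and ideal runs coincide.

**Step 3: Regret on the normalized instance.** In the ideal run, a decision of agent $i$ in epoch $p$ is independent of $Q_p$, by the definition of $A_m$. By Lemma B.2, the expected value of $\|\nabla Q_p^\lambda\|^2$ at that decision is at least $J/124$. This squared norm never exceeds $4J$. Discarding the exceptional event and using (12), we obtain, in every round of the real run,
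$$\mathbb E\|\nabla H_p^\lambda(\mathbf x_{i,t})\|^2\ge\frac J{124}-\frac{4J}{1000}\ge\frac J{250}.\tag{14}$$

**Step 4: Rescaling.** For $a>0$, let $\beta^2=LJ/(2a)$. Replace the loss $H_p^\lambda$ by $\frac aJH_p^\lambda(\beta\,\cdot)$, acting on the first $kJ$ coordinates of $\mathbb R^d$. Multiply the noise by $a\beta/J$, and note that $(a\beta/J)^2=La/(2J)$. Any algorithm for this instance induces one for the normalized instance, so (14) applies.

The new losses are bounded by $2a$ and have curvature in $[-4kL,L]$. They change only between epochs, each time by at most $32a/k$. The total noise variance of a reply is $4Lakm^2n/D$. Thus Assumptions 2.1–2.4 hold provided that
$$2a\le M,\qquad4kL\le\ell,\qquad\frac{32a}k\le\frac{mV}T,\qquad4Lakm^2n\le\sigma^2D.\tag{15}$$
Assumption 2.5 then holds too, since $3D$ consecutive rounds contain at most $\lceil3D/m\rceil\le4D/m$ changes. By (14) and $|A_m|\ge n/2$,
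$$\mathbb E[\mathcal R_i(T)]\ge\frac14\cdot\frac{La}{2J}\cdot\frac{JT}{250}=\frac{LaT}{2000}.\tag{16}$$

**Step 5: Choosing the parameters.** Write $\Gamma=\Gamma(\ell)$. If $\Gamma=1$ or $\Gamma S<4DLV$, Theorem 5.1 already gives $\Omega(\Psi(\ell))$. Otherwise $D\ell V\ge\Gamma^3S$. Put $\bar m=D/\Gamma^2\in[1,D]$, and choose
$$m=\Big\lceil\frac{\bar m}2\Big\rceil,\qquad k=\Big\lfloor\frac{\Gamma S}{4\bar mLV}\Big\rfloor,\qquad LaT=\min\Big\{\frac{LMT}2,\frac{\Gamma S}{512}\Big\}.$$
Then $\bar m/2\le m\le\bar m$ and $m\le\lceil D/2\rceil$. Also $k\ge1$, and hence $k\ge\Gamma S/(8\bar mLV)$. We check the four conditions in (15).

- The first holds by the choice of $a$.
- The second holds because $4kL\le\Gamma^3S/(DV)\le\ell$.
- The third holds because $kmLV/32\ge\Gamma S/512\ge LaT$.
- The fourth is equivalent to $(LaT)(4km^2LV)\le S^2D$. Its left side is at most $(\Gamma S)(\Gamma S\bar m)=S^2D$.

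Finally, $k\le\ell/L$ and $k\le\sqrt D\,S/(LV)$, so (3) gives $kJ\le d$. Since $\Gamma S\ge4DLV$, the bound (16) is $\Omega(\Psi(\ell))$. ∎

### B.5 Proof of Corollary 5.3

Part 1 combines Theorems 4.1 and 5.2. The upper bound in part 2 follows from Theorem 4.1 if $\ell\le dL$, and from Theorem 4.3 otherwise.

For the lower bound in part 2, note from (1) that $\Psi$ is nondecreasing and that $\Psi(J\ell')\le J^{1/3}\Psi(\ell')$ for every $\ell'$.

If $d\ge J$, apply Theorem 5.2 with $\ell'=\min\{\ell,dL/J\}\in[L,\ell]$. Condition (3) holds for $\ell'$, and $\ell_d\le J\ell'$.

If $d<J$, take $\ell'=L$, so that again $\ell_d\le J\ell'$. Since
$$\Gamma(L)S\le\max\{S,\ (DLV)^{1/3}S^{2/3}\}\le S+DLV,$$
Theorem 5.1 gives the lower bound $\Omega(\Psi(L))$.

In both cases, $\mathcal R^*=\Omega(\Psi(\ell'))=\Omega(J^{-1/3}\Psi(\ell_d))$. ∎
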